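\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\Sib}{I^{\mathrm S}_\alpha}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}[Proposition]{Theorem}
\allowdisplaybreaks

\begin{document}
\title{Gambling, Bluffing, and R\'enyi Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A gambler with private tips on independent and identically distributed horse races may make public announcements, under a policy to which she commits. A Bayesian bookie, who sees the announcements and the past winners but not the bets, offers fair odds. Alphabets are finite, and every winner--tip pair has positive probability. Talking never helps Kelly's gambler. If the tips are informative, it helps every other gambler with power utility of exponent $\beta<1$. For $-1\le\beta<0$, the optimal long-run utility per race is shown to be the Lapidoth--Pfister mutual information of order $(1-\beta)/(1-2\beta)$. For $\beta>0$, a single-letter formula is found. For $\beta<0$, talking multiplies the utility by at most $1-\beta$, and this constant is sharp.
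\end{abstract}

\section{Introduction}

Consider $n$ horse races with winners $X_1,\ldots,X_n$ in a finite set $\set X$. Before race $i$, a gambler privately receives a tip $Y_i$ from a finite set $\set Y$. The pairs $(X_i,Y_i)$ are independent and identically distributed (IID) with probability mass function (PMF) $p_{XY}$. Throughout, we assume that $p(x,y)>0$ for all $x$ and $y$.

Having seen $Y_i$, the gambler makes a public announcement $Z_i$. The bookie then offers the fair odds $1/r_i(x)$ for $1$ on horse $x$, where
\begin{equation}
r_i(x)\triangleq\Pr[X_i=x\mid X^{i-1},Z^i].
\end{equation}
The gambler spreads her wealth over the horses according to a PMF $b_i$. Over the $n$ races, her wealth is multiplied by
\begin{equation}
S_n\triangleq\prod_{i=1}^n\frac{b_i(X_i)}{r_i(X_i)}.
\end{equation}

A \emph{policy} consists of a finite-valued random variable $T$, independent of the races, and of functions that produce $Z_i$ and $b_i$ from $(T,Y^i,X^{i-1})$. Any private coin tosses are part of $T$. The gambler commits to her policy and the bookie knows it, but he observes neither $T$, nor the tips, nor the bets.

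We apply the utility function of Bleuler, Lapidoth, and Pfister \cite{BLP} to the final wealth, and define
\begin{equation}
V_n(\beta)\triangleq\sup\frac1\beta\log\E[S_n^\beta],\quad
V(\beta)\triangleq\lim_{n\to\infty}\frac{V_n(\beta)}n.
\end{equation}
The supremum is over all policies, and logarithms are to base~2. For $\beta=0$ the utility is Kelly's $\E[\log S_n]$ \cite{Kelly}.

A gambler who keeps silent faces the odds $1/p(x)$. For $\beta<1$, her best utility per race is then a conditional R\'enyi divergence of order $1/(1-\beta)$ \cite[Theorem~6]{BLP}. Announcements can only improve the bookie's forecasts on average, and he cannot be deceived about the policy. Can the gambler nevertheless gain by talking, and how much? We obtain the following answers:
\begin{enumerate}[a)]
\item If $\beta=0$, then silence is optimal. For every other $\beta<1$, it is strictly suboptimal unless the tips are independent of the winners; see Propositions~\ref{prop:upper} and~\ref{prop:strict}.
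\item If $-1\le\beta<0$, then $V(\beta)$ is the Lapidoth--Pfister mutual information of order $(1-\beta)/(1-2\beta)$; see Theorem~\ref{thm:main}, which is the main result.
\item If $\beta<0$, then $V(\beta)$ is at most $1-\beta$ times the silent utility, and no smaller factor is valid for all races; see Proposition~\ref{prop:factor}.
\item If $\beta>0$, then $V(\beta)$ has a single-letter expression. It reduces to the formula in b) when $\beta$ is below a positive threshold that depends on $p_{XY}$; see Theorem~\ref{thm:positive} and Proposition~\ref{prop:small}.
\end{enumerate}
For $\beta<-1$ we prove bounds but do not determine $V(\beta)$.

The closest earlier work is \cite{BLP} and its journal version \cite{BLPjournal}, which relates the conditional R\'enyi divergence to the Lapidoth--Pfister mutual information. Quantum and multi-lottery extensions appear in \cite{DS,DHT}. In these papers the gambler has no influence on the odds. The commitment assumption is that of Bayesian persuasion \cite{KG}. Insiders who mix true and false announcements were studied, without commitment, by Benabou and Laroque \cite{BL}. Our upper bounds use the chain rule for relative entropy to limit how far a Bayesian can be misled, as Gossner \cite{Gossner} does for reputation games. The change of order from $\alpha$ to $1/(2-\alpha)$ that occurs in b) also occurs in an inequality between conditional R\'enyi entropies \cite{TBH}. Most of our work lies in constructing policies that attain the upper bounds.

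Section~\ref{sec:prelim} collects the known facts that we use. Section~\ref{sec:results} states the results, which are proved in Section~\ref{sec:proofs} and in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

We drop subscripts of PMFs when no confusion can arise. In particular, $p(x|z)$ means $p_{X|Y}(x|z)$ for $z\in\set Y$. Relative entropy is denoted by $D(\cdot\|\cdot)$, and $I(q)$ is the mutual information of a joint PMF $q$ on $\set X\times\set Y$. We use the two orders
\begin{equation}
\alpha\triangleq\frac1{1-\beta},\qquad
\alpha^*\triangleq\frac{1-\beta}{1-2\beta}=\frac1{2-\alpha},
\end{equation}
the first for $\beta<1$ and the second for $\beta<\frac12$.

The R\'enyi divergence is $D_\alpha(\pi\|r)\triangleq\frac1{\alpha-1}\log\sum_x\pi(x)^\alpha r(x)^{1-\alpha}$. Let $\beta<1$ be nonzero, and let $\pi$ and $r$ be positive PMFs. By \cite[Theorem~1]{BLP}, every PMF $b$ satisfies
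\begin{equation}
\frac1\beta\log\sum_x\pi(x)\Bigl[\frac{b(x)}{r(x)}\Bigr]^\beta\le D_\alpha(\pi\|r),
\label{eq:onerace}
\end{equation}
with equality for $b\propto\pi^\alpha r^{1-\alpha}$. For this choice, substitution gives
\begin{equation}
\pi(x)\,[b(x)/r(x)]^\beta\propto b(x).
\label{eq:selftilt}
\end{equation}
Applying \eqref{eq:onerace} for each tip, the best utility of a silent gambler in one race is
\begin{equation}
\Sib\triangleq\frac1\beta\log\sum_yp(y)\,2^{\beta D_\alpha(p(\cdot|y)\|p_X)}.
\label{eq:silent}
\end{equation}
This is $D_\alpha(p_{X|Y}\|p_X|p_Y)$ in the notation of \cite{BLP}, and it equals Sibson's mutual information \cite{Sibson}. It is additive over independent races, so the best silent utility in $n$ races is $n\Sib$. For $\beta=0$, it is replaced by $I(X;Y)$.

The Lapidoth--Pfister mutual information \cite{LP}, found independently by Tomamichel and Hayashi \cite{TH}, is
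\begin{equation}
J_\gamma(X;Y)\triangleq\min_{q_X,q_Y}D_\gamma(p_{XY}\|q_Xq_Y).
\end{equation}
The following facts are from \cite[Theorem~1]{LP}. The measure is continuous and nondecreasing in $\gamma>0$, equals $I(X;Y)$ at $\gamma=1$, and vanishes if and only if $X$ and $Y$ are independent. Moreover,
\begin{equation}
J_{\alpha^*}(X;Y)=\begin{cases}\min_q\psi(q)&\text{if }\beta<0,\\ \max_q\psi(q)&\text{if }0<\beta<\frac12,\end{cases}
\label{eq:Jvar}
\end{equation}
where $q$ ranges over the PMFs on $\set X\times\set Y$ and
\begin{equation}
\psi(q)\triangleq I(q)+\Bigl(1-\frac1\beta\Bigr)D(q\|p_{XY}).
\end{equation}

Let $P$ denote the law of $(T,X^n,Y^n)$. By the Gibbs variational principle, $\frac1\beta\log\E[S_n^\beta]$ is the minimum (if $\beta<0$) or the maximum (if $\beta>0$) over $Q\ll P$ of
\begin{equation}
\E_Q[\log S_n]-\frac1\beta D(Q\|P).
\label{eq:gibbs}
\end{equation}
Here and below, the odds are always those computed under $P$.

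Finally, each $r_i$ is a mixture of the positive PMFs $p(\cdot|y)$, so $V_n(\beta)/n$ is bounded. Running two policies independently, one after the other, shows that $V_n(\beta)$ is superadditive. Hence $V(\beta)$ exists and equals $\sup_nV_n(\beta)/n$.

\section{Results}
\label{sec:results}

We begin with gamblers who are more cautious than Kelly's.

\begin{Theorem}
\label{thm:main}
Let $\beta\in[-1,0)$. Then,
\begin{equation}
V(\beta)=J_{\alpha^*}(X;Y).
\label{eq:main}
\end{equation}
\end{Theorem}

Since $J_\gamma(X;Y)=\min_{r_X}D_\gamma(p_{X|Y}\|r_X|p_Y)$ \cite{LP,BLPjournal}, the theorem can be read as follows. A talking gambler with parameter $\beta$ does exactly as well as a silent gambler with the bolder parameter $\beta/(1-\beta)$ who faces the least favorable fair odds.

Informally, the gain arises because bad luck with the tips is both improbable and invisible to the bookie. If the gambler bluffs only after such luck, then her bluffs are believed, and she can recover part of her losses. A run of races with empirical distribution $q$ earns her up to $D(q\|p_{XY})$ bits per race in this way, which explains the summand $1$ in the coefficient $1-1/\beta$ of $\psi$. The difficulty is that she must also speak the truth after good luck, often enough to be believed but at negligible cost.

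One direction of \eqref{eq:main} holds in a wider range and for every horizon:

\begin{Proposition}
\label{prop:upper}
Let $\beta<\frac12$ and $n\ge1$. Then,
\begin{equation}
V_n(\beta)\le nJ_{\alpha^*}(X;Y).
\end{equation}
In particular, $V(0)=I(X;Y)$, which is attained by silence.
\end{Proposition}

Among the gamblers with $\beta<1$, Kelly's is the exception:

\begin{Proposition}
\label{prop:strict}
Let $\beta\in(-\infty,0)\cup(0,1)$, and assume that $X$ and $Y$ are not independent. Then, $V(\beta)>\Sib$.
\end{Proposition}

For negative $\beta$, the largest possible advantage is given by the coefficient of relative risk aversion, $1-\beta$:

\begin{Proposition}
\label{prop:factor}
Let $\beta<0$. Then,
\begin{equation}
V(\beta)\le(1-\beta)\,\Sib.
\label{eq:factor}
\end{equation}
The supremum of $V(\beta)/\Sib$ over all finite alphabets and all positive $p_{XY}$ with $\Sib>0$ is $1-\beta$.
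\end{Proposition}

Theorem~\ref{thm:main} cannot be extended to all negative $\beta$. Indeed, applying \eqref{eq:onerace} race by race, and using the convexity of $D_\alpha$ in its second argument, gives
\begin{equation}
V(\beta)\le\max_{y,z}D_\alpha\bigl(p(\cdot|y)\,\|\,p(\cdot|z)\bigr).
\end{equation}
This tends to zero as $\beta\to-\infty$, whereas $J_{\alpha^*}\ge J_{1/2}>0$ for informative tips. We do not know whether the endpoint $-1$ can be improved.

We turn to gamblers who are bolder than Kelly's. Let $\set U$ and $\set Z$ be finite sets, let $q_{UXYZ}$ be a PMF, and let $k_{XYZ}=p_{XY}k_{Z|Y}$ be a PMF whose marginal $k_Z$ is positive. Define
\begin{align}
G&\triangleq\E_q\Bigl[\log\frac{q(X|U,Y,Z)}{k(X|Z)}\Bigr],\\
A&\triangleq D(q_Y\|p_Y)+\E_q\Bigl[\log\frac{q(X|U,Y,Z)}{p(X|Y)}\Bigr],\label{eq:defA}\\
B&\triangleq D(q_{XZ}\|k_{XZ}).
\end{align}

\begin{Theorem}
\label{thm:positive}
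Let $\beta>0$. Then,
\begin{equation}
V(\beta)=\sup_{q,k}\Bigl\{G-\frac1\beta\max\{A,B\}\Bigr\}.
\label{eq:positive}
\end{equation}
It suffices to take $|\set U|\le|\set X|+1$ and $|\set Z|\le2|\set Y|+3$.
\end{Theorem}

Here $k$ describes what the bookie expects, and $q$ describes the event on which the gambler becomes rich. The three quantities have the following meaning:
\begin{enumerate}
\item $G$ is the growth rate of her wealth on that event.
\item $A$ measures how improbable the event is to her.
\item $B$ measures how improbable its public part is to the bookie.
\end{enumerate}
She pays only for the larger of $A$ and $B$.

\begin{Proposition}
\label{prop:small}
Let $\beta\in(0,\frac12)$, and let $q$ maximize $\psi$. If
\begin{equation}
D(q\|p_{XY})\le D(q_Xp_Y\|p_{XY}),
\label{eq:condition}
\end{equation}
then \eqref{eq:main} holds. For every $p_{XY}$, there is a $\beta_1>0$ such that \eqref{eq:main} holds for all $\beta\in[-1,\beta_1)$.
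\end{Proposition}

As an example, take two equally likely horses and a tip that is wrong with probability $\delta\in(0,\frac12)$. With $h_\gamma$ denoting the binary R\'enyi entropy, $\Sib=1-h_\alpha(\delta)$. Also $J_{\alpha^*}=1-h_{\alpha^*}(\delta)$, by symmetry and because the minimization defining $J_\gamma$ is convex for $\gamma\ge\frac12$ \cite{LP}. For $\delta=0.1$ and $\beta=-1$, talking thus raises the utility from about $0.322$ to about $0.404$ bits per race.

For $0<\beta<\frac12$, the maximizer of $\psi$ in this example has the same form as $p_{XY}$, with error probability $\delta^{\alpha^*}/(\delta^{\alpha^*}+(1-\delta)^{\alpha^*})<\delta$. The left side of \eqref{eq:condition} is therefore at most $-\log(1-\delta)$, and the right side is $-\frac12\log(4\delta(1-\delta))$. Hence, if $\delta\le\frac15$, then \eqref{eq:main} holds on all of $[-1,\frac12)$.

\section{Proofs}
\label{sec:proofs}

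\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is part of Proposition~\ref{prop:upper}, which is proved independently below. For the lower bound, put $\rho\triangleq-\beta$ and $J\triangleq J_{\alpha^*}(X;Y)$. We assume $\rho<1$ until the last step.

\smallskip
\emph{Step 1: The minimizer.}
Let $q$ minimize $\psi$. Up to a linear function of $q$,
\[
\rho\psi(q)=\rho H(q_X)+\rho H(q_Y)-(1+2\rho)H(q).
\]
If $q$ had a zero entry, then mixing in a point mass of weight $\epsilon$ at that entry would change $\rho\psi$ by at most $-\epsilon\log\frac1\epsilon+O(\epsilon)$, which is negative for small $\epsilon$. So $q$ is positive, and the Lagrange conditions give, for all $x$ and $y$,
\begin{equation}
\rho\log\frac{q(x,y)}{q(x)q(y)}+(1+\rho)\log\frac{q(x,y)}{p(x,y)}=\rho J.
\label{eq:lagrange}
\end{equation}
The constant on the right is identified by averaging over $q$. Define
\begin{align}
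w(x,y)&\triangleq\frac{p(x|y)}{p(x)},&\ell(x,y)&\triangleq\frac{q(y|x)}{p(y|x)},\\
v(x,y)&\triangleq\frac{q(y|x)}{p(y)},&f(x,y)&\triangleq\frac{q(x|y)}{p(x)}\,\ell(x,y).
\end{align}
Then $v=w\ell$, and for every $x$,
\begin{equation}
\sum_yp(y|x)\ell(x,y)=\sum_yp(y)v(x,y)=1.
\label{eq:means}
\end{equation}
Equation \eqref{eq:lagrange} can be rewritten as
\begin{equation}
p(x,y)f(x,y)^{-\rho}=2^{-\rho J}q(x,y).
\label{eq:tilt}
\end{equation}
Fix an integer $c\ge1$ such that $w$, $\ell$, and $v$ take values in $[1/C,C]$, where $C\triangleq2^c$.

\smallskip
\emph{Step 2: A believed bluff is worth at least $J$.}
Let $g(\cdot|y,z)$ be the PMF proportional to $p(\cdot|y)^\alpha p(\cdot|z)^{1-\alpha}$, and put $h(x,y,z)\triangleq g(x|y,z)/p(x|z)$. We claim that
\begin{equation}
\sum_{x,y,z}p(x,y)p_Y(z)h(x,y,z)^{-\rho}\le2^{-\rho J}.
\label{eq:bluffvalue}
\end{equation}
Write the left side as $2^{-\rho\Delta}$, and let $\pi_{XYZ}$ be the PMF proportional to its summand. By \eqref{eq:selftilt}, $\pi(x|y,z)=g(x|y,z)$. With mutual informations computed under $\pi$,
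\begin{align}
\rho\Delta&=D(\pi\|p_{XY}\times p_Y)+\rho\,\E_\pi\Bigl[\log\frac{\pi(X|Y,Z)}{p(X|Z)}\Bigr]\nonumber\\
&=D(\pi_{XY}\|p_{XY})+\rho D(\pi_{XZ}\|p_{XY})\nonumber\\
&\quad+(1-\rho)D(\pi_Z\|p_Y)\nonumber\\
&\quad+I(X,Y;Z)+\rho I(X;Y|Z)\nonumber\\
&\ge D(\pi_{XY}\|p_{XY})+\rho D(\pi_{XZ}\|p_{XY})\nonumber\\
&\quad+\rho I(X;Y,Z)\label{eq:bva}\\
&\ge\frac{\rho\psi(\pi_{XY})+\rho^2\psi(\pi_{XZ})}{1+\rho}\label{eq:bvb}\\
&\ge\rho J.\nonumber
\end{align}
Here \eqref{eq:bva} uses $\rho\le1$ and $I(X,Y;Z)\ge\rho I(X;Z)$, and \eqref{eq:bvb} uses that $I(X;Y,Z)$ is at least each of $I(X;Y)$ and $I(X;Z)$. This proves \eqref{eq:bluffvalue}.

\smallskip
\emph{Step 3: The announcements.}
Fix $\eta>0$ and an integer $N$ so large that $8cCm\le2^{\eta m}$ for all $m\ge N$. The races are grouped into epochs of random length at least $N$. Each epoch inherits from its predecessor the predecessor's length $m$ and a private \emph{credit} $L\le C^m$. For the first epoch, $m=N$ and $L=1$. An epoch has three parts.

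\emph{Opening.} If $L\ge2$, the gambler privately takes the role of \emph{bluffer} and announces $\kappa=\lfloor\log L\rfloor$. Otherwise she takes the role of \emph{decoy} and announces a $\kappa$ drawn uniformly from $\{1,\ldots,cm\}$. Let $a$ be the posterior probability of a bluffer divided by that of a decoy, given the public history including $\kappa$. The number $a$ is public.

\emph{Talking phase.} Number the races of the epoch $j=1,2,\ldots$ Before race $j$ of this phase, the gambler names a tip $\hat Y_j$. A decoy names her true tip, and a bluffer names an independent draw from $p_Y$. Define the public quantities
\begin{equation}
M_j\triangleq\prod_{i=1}^jw(X_i,\hat Y_i),\quad
K_j\triangleq\max_{0\le j'\le j}\prod_{i=1}^{j'}v(X_i,\hat Y_i),
\end{equation}
so that $M_0=K_0=1$. After race $j$, a decoy publicly resigns with probability $1-K_{j-1}/K_j$. A bluffer never resigns. The phase ends at the first $j\ge0$ at which the gambler resigns or $aK_j\ge M_j$. She then reveals her role.

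\emph{Silent phase.} If the talking phase had fewer than $N$ races, she keeps silent until the epoch has $N$ races. Otherwise the epoch ends at once.

All messages sent between two races are merged into one announcement. A race in the talking phase of a bluffer is called a \emph{bluff}. Bluffs and silent races are called \emph{hidden}. The credit passed to the next epoch is the product of $\ell(X_i,Y_i)$ over the hidden races of the present epoch.

\smallskip
\emph{Step 4: The odds.}
At the end of an epoch, the public history determines which of its races were hidden. The tips of these races have influenced no announcement so far. Given the public history, they are therefore independent with laws $p_{Y|X}(\cdot|X_i)$, and by \eqref{eq:means} the new credit $L$ has conditional mean one. By Markov's inequality, $L<2$ has conditional probability at least $\frac12$, and $L\ge2^\kappa$ has conditional probability at most $2^{-\kappa}$. At each opening we thus have $a\le2cm\,2^{-\kappa}$. In particular,
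\begin{equation}
a\le4cm/L\quad\text{if the gambler is a bluffer.}
\label{eq:abound}
\end{equation}

In the talking phase, a pair $(x,\hat y)$ has probability $p(x)p(\hat y)$ for a bluffer and $p(x,\hat y)$ for a decoy. Given these pairs, a decoy passes her first $j-1$ chances to resign with probability $1/K_{j-1}$. Before race $j$, the posterior ratio of bluffer to decoy is hence $aK_{j-1}/M_{j-1}$. Hearing $\hat Y_j$ does not change it, because $\hat Y_j$ has law $p_Y$ in both roles. Consequently,
\begin{equation}
\frac{r_j(X_j)}{p(X_j)}=\frac{aK_{j-1}+M_j}{aK_{j-1}+M_{j-1}}.
\end{equation}
Let $R_j$ be the product of these ratios over the first $j$ races. Since $K_j$ is nondecreasing, each numerator is at most the next denominator. So for $j\ge1$,
\begin{equation}
R_j\le aK_{j-1}+M_j.
\label{eq:R}
\end{equation}
If race $j$ belongs to the talking phase, then $aK_{j-1}<M_{j-1}\le CM_j$, so \eqref{eq:R} gives
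\begin{equation}
R_j\le2CM_j.
\label{eq:Rduring}
\end{equation}
If the talking phase of a bluffer ends after $j$ races, then $M_j\le aK_j$, so \eqref{eq:R} and \eqref{eq:abound} give
\begin{equation}
R_j\le2aK_j\le8cmK_j/L.
\label{eq:Rend}
\end{equation}
Both bounds also hold for $j=0$, with $R_0=1$; for \eqref{eq:Rend}, note that an empty phase means $a\ge1$. In silent races, $r_i=p_X$.

\smallskip
\emph{Step 5: The bets.}
As in a universal portfolio \cite{Cover}, the gambler divides her initial wealth equally among separately reinvested accounts, numbered $t=0,\ldots,n$. We now index races globally again. Account $t$ bets $g(\cdot|Y_i,\hat Y_i)$ if $i>t$ and race $i$ is a bluff, and it bets $q(\cdot|Y_i)$ otherwise.

Consider any realization of the $n$ races. They meet at most $n/N+1$ epochs, the last of which may be cut short. Let $e^*$ be the last epoch that contains a race which is not a bluff, and let $\tau\le n$ be its last race. If there is no such epoch, put $e^*=\tau=0$. For epoch $e$, denote by $m_e$ its length, by $L_e$ the product of $\ell$ over its hidden races, by $F_e$ the product of $f$ over all its races, and by $K^{(e)}$ its last value of $K_j$. Put $m_0=N$ and $L_0=1$.

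We claim that each epoch $e\le e^*$ multiplies account $\tau$ by at least
\begin{equation}
\frac{L_{e-1}}{L_e}\cdot\frac{F_e}{8cCm_{e-1}K^{(e)}}.
\label{eq:epochgain}
\end{equation}
Let $j$ be the number of its talking races. If the gambler is a bluffer, then her talking phase is complete, because the epoch is either complete or contains a silent race. The multiplier is $F_e/(L_eR_j)$, and \eqref{eq:Rend} gives the claim. If she is a decoy, then the multiplier is $F_e/(L_eR_j\prod\ell)$, with the product taken over the talking races. She names her true tips in these races, so $v=w\ell$ and \eqref{eq:Rduring} give $R_j\prod\ell\le2CK^{(e)}$. The claim follows because $L_{e-1}<2$.

The credits in \eqref{eq:epochgain} telescope to $1/L_{e^*}$. Epoch $e^*$ either contains a silent race, and then has at most $N$ races, or has no hidden race at all. Thus $L_{e^*}\le C^N$. Every later epoch consists of bluffs, so by \eqref{eq:Rduring} it multiplies account $\tau$ by at least $1/(2C)$ times the product of $h$ over its races.

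Write $f_i\triangleq f(X_i,Y_i)$ and, for bluffs, $h_i\triangleq h(X_i,Y_i,\hat Y_i)$. Let $W_t$ be the product, over the epochs begun by race $t$, of the last value of $K_j$ reached by race $t$. Since $\sum_em_{e-1}\le n+N$, our choice of $N$ yields
\begin{equation}
S_n\ge\frac1{\Gamma_nW_\tau}\prod_{i\le\tau}f_i\prod_{i>\tau}h_i,
\label{eq:pathwise}
\end{equation}
where $\Gamma_n\triangleq(n+1)C^N2^{\eta(n+N)}$.

\smallskip
\emph{Step 6: The expectation.}
Let $\xi_i\triangleq h_i^{-\rho}$ if race $i$ is a bluff, and $\xi_i\triangleq0$ otherwise. Let $Q$ be the law under which the races are IID $q$ and the gambler follows the same rules, with $a$ the same function of the public history. Then,
\begin{align}
\E[S_n^{-\rho}]&\le\Gamma_n^\rho\sum_{t=0}^n\E\Bigl[W_t^\rho\prod_{i\le t}f_i^{-\rho}\prod_{i>t}\xi_i\Bigr]\label{eq:expa}\\
&\le\Gamma_n^\rho\sum_{t=0}^n2^{-\rho J(n-t)}\,\E\Bigl[W_t^\rho\prod_{i\le t}f_i^{-\rho}\Bigr]\label{eq:expb}\\
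&=\Gamma_n^\rho\,2^{-\rho Jn}\sum_{t=0}^n\E_Q[W_t^\rho].\label{eq:expc}
\end{align}
In \eqref{eq:expa} we used \eqref{eq:pathwise} and summed over the possible values of $\tau$. Whether race $i$ is a bluff is settled before $(X_i,Y_i,\hat Y_i)$ is drawn, so \eqref{eq:bluffvalue} and successive conditioning give \eqref{eq:expb}. Finally, \eqref{eq:expc} is the change of measure \eqref{eq:tilt}.

To bound $\E_Q[W_t^\rho]$, condition on all races and coin tosses up to and including the opening of an epoch. Let $K$ be the supremum of $K_j$ over its talking phase. We show that $Q[K>\lambda]\le C/\lambda$ for all $\lambda\ge C$.

For a bluffer, $\hat Y_i$ has law $p_Y$ and is independent of $X_i$ and of the past. By \eqref{eq:means}, the running product of $v(X_i,\hat Y_i)$ is a nonnegative martingale of mean one under $Q$. Ville's maximal inequality gives $Q[K>\lambda]\le1/\lambda$.

For a decoy, condition also on all future races. Let $j$ be the first index at which $K_j$ would exceed $\lambda$ if she talked forever; if there is none, then $K\le\lambda$. We have $K_{j-1}>\lambda/C$, and she reaches race $j$ without resigning with probability at most $1/K_{j-1}<C/\lambda$.

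In both cases, the conditional mean of $K^\rho$ is at most
\begin{equation}
\int_0^\infty\rho\lambda^{\rho-1}\min\{1,C/\lambda\}\,d\lambda=\frac{C^\rho}{1-\rho}.
\end{equation}
Conditioning epoch by epoch gives $\E_Q[W_t^\rho]\le[C^\rho/(1-\rho)]^{n/N+1}$. Inserting this into \eqref{eq:expc} and letting $n\to\infty$,
\begin{equation}
V(-\rho)\ge J-\eta-\frac1{\rho N}\log\frac{C^\rho}{1-\rho}.
\end{equation}
Letting $N\to\infty$ and then $\eta\to0$ proves the theorem for $\rho<1$.

\smallskip
\emph{Step 7: The endpoint $\beta=-1$.}
Take any policy and any $\rho\in(0,1)$. Modify the policy by putting half of the initial wealth into an account that always bets $r_i$ and therefore keeps its value. The wealth is now multiplied by $(1+S_n)/2\ge S_n^\rho/2$. Hence $V_n(-1)\ge\rho V_n(-\rho)-1$, and $V(-1)\ge\rho V(-\rho)$. Letting $\rho\uparrow1$ and using the continuity of $J_\gamma$ completes the proof.
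\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Assume first that $\beta\le0$. Fix a policy and a PMF $q$ on $\set X\times\set Y$. Let $Q$ make the races IID $q$ and independent of $T$, whose law is unchanged. Then $D(Q\|P)=nD(q\|p_{XY})$. Under $Q$, the law of $X_i$ given the gambler's information is $q(\cdot|Y_i)$, so
\begin{equation}
\E_Q[\log b_i(X_i)]\le-H_q(X|Y).
\end{equation}
For the odds,
\begin{align}
\sum_i\E_Q\Bigl[\log\frac1{r_i(X_i)}\Bigr]
&\le\sum_iH_Q(X_i|X^{i-1},Z^i)\nonumber\\
&\quad+D(Q_{X^nZ^n}\|P_{X^nZ^n})\label{eq:upa}\\
&\le nH_q(X)+nD(q\|p_{XY}).\label{eq:upb}
\end{align}
Here \eqref{eq:upa} is the chain rule for relative entropy with the nonnegative terms for the announcements added, and \eqref{eq:upb} uses that conditioning reduces entropy, together with data processing. Thus,
\[
\E_Q[\log S_n]\le nI(q)+nD(q\|p_{XY}).
\]
For $\beta=0$, take $q=p_{XY}$. For $\beta<0$, \eqref{eq:gibbs} gives $V_n(\beta)\le n\psi(q)$, and we minimize over $q$.

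Assume now that $0<\beta<\frac12$. Since $V_n\le nV$, it suffices to bound the right side of \eqref{eq:positive}. Let $\theta\triangleq I(X;U,Z|Y)$ under $q$. Then $A=D(q_{XY}\|p_{XY})+\theta$, and
\begin{align*}
G&=I(X;U,Y|Z)+B-D(q_Z\|k_Z)\\
&\le I(q_{XY})+\theta+B.
\end{align*}
Because $1-1/\beta<0$, we have $B-\frac1\beta\max\{A,B\}\le(1-\frac1\beta)A$. Therefore,
\[
G-\tfrac1\beta\max\{A,B\}\le\psi(q_{XY})+\bigl(2-\tfrac1\beta\bigr)\theta\le J_{\alpha^*}(X;Y),
\]
by \eqref{eq:Jvar} and $\beta<\frac12$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
Let $g(x|y)\propto p(x|y)^\alpha p(x)^{1-\alpha}$ be the optimal silent bet, and define the PMF
\begin{equation}
q(x,y)\triangleq2^{-\beta\Sib}p(x,y)\bigl[g(x|y)/p(x)\bigr]^\beta.
\label{eq:silenttilt}
\end{equation}
Put $\ell(x,y)\triangleq q(y|x)/p(y|x)$ and $d\triangleq\E_q[\log\ell]\ge0$. If $d$ were zero, then $\ell$ would be identically one, so neither $g(x|y)$ nor $p(x|y)$ would depend on $y$. Hence $d>0$.

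The map $r\mapsto\sum_xp(x|y)^\alpha r(x)^{1-\alpha}$ is strictly concave if $\alpha<1$ and strictly convex if $\alpha>1$. The PMF $p_X$ is a mixture of the PMFs $p(\cdot|z)$, which are not all equal. So for each $y$ there is a tip $\sigma(y)$ with
\[
D_\alpha\bigl(p(\cdot|y)\|p(\cdot|\sigma(y))\bigr)>D_\alpha\bigl(p(\cdot|y)\|p_X\bigr).
\]
Replacing $p_X$ by $p(\cdot|\sigma(y))$ in \eqref{eq:silent} therefore gives a number $\Lambda>\Sib$.

Consider $n+m$ races, where $m=\lfloor\eta n\rfloor$. In the first $n$, the gambler is silent and bets $g$. Let $\set E$ be the event that $\prod_{i\le n}\ell(X_i,Y_i)\ge2^{nd/2}$. On $\set E$, she announces $\sigma(Y_i)$ in each remaining race and bets optimally against $p(\cdot|\sigma(Y_i))$. Off $\set E$, she announces $Y_i$ and bets $r_i$, which leaves her wealth unchanged.

By Markov's inequality, $\Pr[\set E|X^n]\le2^{-nd/2}$. Each remaining race multiplies the posterior ratio of $\set E$ to $\set E^{\mathrm c}$ by at most $C\triangleq1/\min p(x,y)$. When this ratio is $a$, the quotient $r_i(x)/p(x|Z_i)$ lies between $1/(1+aC)$ and $1+aC$. If $\eta\log C<d/2$, then the product of these quotients over the $m$ races tends to one, uniformly over all histories. By \eqref{eq:silenttilt},
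\[
\E[S_{n+m}^\beta]=2^{n\beta\Sib}\bigl[(1+o(1))\,q^n(\set E)\,2^{m\beta\Lambda}+q^n(\set E^{\mathrm c})\bigr].
\]
By Hoeffding's inequality, $q^n(\set E^{\mathrm c})\le2^{-n\theta}$ for some $\theta>0$. If also $\eta|\beta|\Lambda<\theta$, then the bracket is $(1+o(1))2^{m\beta\Lambda}$. For small $\eta>0$ we conclude that
\[
V(\beta)\ge\frac{\Sib+\eta\Lambda}{1+\eta}>\Sib.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:factor}]
Put $\rho\triangleq-\beta$, and take $q$ from \eqref{eq:silenttilt}. By \eqref{eq:selftilt}, $q(x|y)=g(x|y)$. Taking logarithms in \eqref{eq:silenttilt} and averaging over $q$,
\[
\Sib=I(q)+D(q_X\|p_X)+\tfrac1\rho D(q\|p_{XY}).
\]
Hence $\psi(q)\le(1+\rho)\Sib$, and \eqref{eq:factor} follows from Proposition~\ref{prop:upper} and \eqref{eq:Jvar}.

For sharpness, fix $\delta\in(0,1)$, let $\set X=\set Y=\{1,\ldots,m\}$, let $Y$ be uniform, and let $p(x|y)=(1-\delta)1\{x=y\}+\delta/m$. As $m\to\infty$,
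\[
2^{-\rho\Sib}=\Bigl[\sum_xp(x|y)^\alpha m^{\alpha-1}\Bigr]^{1/\alpha}\to\delta.
\]
In a single race, let the gambler announce a uniformly random set of $M=\lfloor\sqrt m\rfloor$ horses that contains $Y$. Then $r(x)\le2/M$ on this set, and $r(x)=\delta/m$ off it. In the sum $\sum_xp(x|y)^\alpha r(x)^{1-\alpha}$, the horses off the set contribute $\delta(1-M/m)$. Those in the set contribute at most $(1+Mm^{-\alpha})(2/M)^{1-\alpha}$, which tends to zero. By the equality case of \eqref{eq:onerace}, $2^{-\rho V_1(\beta)}\le\delta^{1+\rho}+o(1)$. Since $V\ge V_1$, the ratio $V(\beta)/\Sib$ tends to $1+\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
See the Appendix, which uses none of the other results.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
In Theorem~\ref{thm:positive}, take $U$ constant, $\set Z=\set Y$, $q(x,y,z)=q(x,y)p_Y(z)$, and
\[
k(z|y)=\theta\,1\{z=y\}+(1-\theta)p_Y(z),\qquad\theta\in[0,1].
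\]
Then $A=D(q\|p_{XY})$ and, because $q_Z=k_Z$, $G=I(q)+B$. The quantity $B$ is continuous in $\theta$. At $\theta=0$ it equals $D(q_X\|p_X)\le A$, and at $\theta=1$ it is at least $A$ by \eqref{eq:condition}. Choosing $\theta$ with $B=A$ gives $V(\beta)\ge\psi(q)$. With Proposition~\ref{prop:upper}, this proves \eqref{eq:main}.

For the last claim, only small positive $\beta$ remain to be treated. If $X$ and $Y$ are independent, then $0\le V(\beta)\le J_{\alpha^*}=0$. Otherwise, $\psi(q)\ge0$ implies $D(q\|p_{XY})\le\frac\beta{1-\beta}\log|\set X|$. As $\beta\downarrow0$, the left side of \eqref{eq:condition} thus tends to zero, and the right side tends to $D(p_Xp_Y\|p_{XY})>0$.
\end{proof}

\appendix

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
\emph{Upper bound.} Fix a policy, and let $Q\ll P$ maximize \eqref{eq:gibbs}. Denote the public past by $\Pi_i\triangleq(X^{i-1},Z^{i-1})$. Draw the races and $T$ from $Q$, draw $i$ independently and uniformly from $\{1,\ldots,n\}$, and let $q$ be the law of
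\[
U=(T,Y^{i-1}),\quad X=X_i,\quad Y=Y_i,\quad Z=(i,\Pi_i,Z_i).
\]
For $z=(i,\pi,z_i)$ with $Q[\Pi_i=\pi]>0$, define
\[
k(z|y)\triangleq\tfrac1nQ[\Pi_i=\pi]\,P[Z_i=z_i\mid\Pi_i=\pi,Y_i=y].
\]
Under $P$, the tip $Y_i$ is independent of $\Pi_i$, and $X_i$ has law $p(\cdot|Y_i)$ given $(\Pi_i,Y_i,Z_i)$. Therefore,
\begin{equation}
k(x,z)=\tfrac1nQ[\Pi_i=\pi]\,P[X_i=x,Z_i=z_i\mid\Pi_i=\pi].
\label{eq:kxz}
\end{equation}
Values of $z$ with $k(z)=0$ also have $q(z)=0$, and we discard them.

By \eqref{eq:kxz}, $k(\cdot|Z)=r_i$. The bet $b_i$ is a function of $(U,Y,Z)$, so
\begin{equation}
\E_Q[\log S_n]\le nG.
\end{equation}
By \eqref{eq:kxz}, the chain rule, and data processing,
\begin{equation}
nB=D(Q_{X^nZ^n}\|P_{X^nZ^n})\le D(Q\|P).
\end{equation}
Next, expand $D(Q\|P)$ by the chain rule in the order $T,Y_1,X_1,Y_2,X_2,\ldots$ The terms for the winners sum to $n$ times the second term in \eqref{eq:defA}. By convexity, the terms for the tips sum to at least $nD(q_Y\|p_Y)$. Hence $nA\le D(Q\|P)$. Substituting the three bounds into \eqref{eq:gibbs} shows that $V_n(\beta)/n$ is at most the right side of \eqref{eq:positive}.

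\smallskip
\emph{Lower bound.} Fix $q$, $k$, and $\eta>0$. Put $\mu\triangleq\max\{A,B\}+\eta$ and
\[
s(u,x,y,z)\triangleq p(x,y)q(u,z|y),
\]
where $q(\cdot,\cdot|y)$ is arbitrary if $q(y)=0$. Then $A=D(q\|s)$. Let $\set T$ be the set of blocks $(u^N,x^N,y^N,z^N)$ in the support of $q^N$ that satisfy
\begin{gather}
q^N\le2^{N\mu}s^N,\qquad q_{XZ}^N\le2^{N\mu}k_{XZ}^N,\label{eq:typa}\\
\prod_{i=1}^N\frac{q(x_i|u_i,y_i,z_i)}{k(x_i|z_i)}\ge2^{N(G-\eta)}.\label{eq:typb}
\end{gather}
By the law of large numbers, $q^N(\set T)\ge\frac12$ for all large $N$. Fix such an $N$. Put $C\triangleq1/\min k(x,z)$, which is finite because $p_{XY}$ and $k_Z$ are positive, and choose $\epsilon>0$ with $1+\epsilon C^N\le2^\eta$.

The policy works in blocks of $N$ races. Initially, the gambler privately becomes a bluffer with probability $\epsilon/(1+\epsilon)$, and a decoy otherwise. A decoy draws $Z_i$ from $k(\cdot|Y_i)$, bets arbitrarily, and remains a decoy forever. A bluffer draws $(U_i,Z_i)$ from $q(\cdot,\cdot|Y_i)$, announces $Z_i$, and bets $q(\cdot|U_i,Y_i,Z_i)$. Her blocks thus have law $s^N$. After a block in $\set T$, she remains a bluffer with probability $2^{-N\mu}q^N/s^N$, which is at most one by \eqref{eq:typa}. In all other cases she becomes a decoy. Changes of role are not announced.

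By the second inequality in \eqref{eq:typa}, a bluffer produces a given public block $(x^N,z^N)$ and remains a bluffer with probability at most $k_{XZ}^N(x^N,z^N)$. A decoy produces that block with exactly this probability. The posterior ratio $a$ of bluffer to decoy is therefore at most $\epsilon$ at the start of every block. Within a block, each race multiplies it by at most $C$. So in every race,
\begin{equation}
r_i(x)=\frac{k(x,Z_i)+a\,s(x,Z_i)}{k(Z_i)+a\,s(Z_i)}\le2^\eta k(x|Z_i).
\label{eq:oddspos}
\end{equation}

A bluffer keeps her role through a block with probability $2^{-N\mu}q^N(\set T)\ge2^{-N\mu-1}$. When she does, her wealth grows by a factor of at least $2^{N(G-2\eta)}$, by \eqref{eq:typb} and \eqref{eq:oddspos}. After $m$ blocks,
\[
\E[S_{mN}^\beta]\ge\frac\epsilon{1+\epsilon}\Bigl[2^{-N\mu-1}\,2^{\beta N(G-2\eta)}\Bigr]^m.
\]
Letting $m\to\infty$, then $N\to\infty$, and then $\eta\to0$ gives $V(\beta)\ge G-\frac1\beta\max\{A,B\}$.

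\smallskip
\emph{Cardinalities.} For each $z$, multiply both $q(\cdot,\cdot,\cdot,z)$ and $k(\cdot,\cdot,z)$ by a common factor $\lambda_z\ge0$. The marginals $q_Y$ and $k_Y$, the quantities $G$ and $B$, and the second term in \eqref{eq:defA} are linear in $(\lambda_z)$. Preserving them imposes $2|\set Y|+3$ linear equations, which are solved by $\lambda_z\equiv1$. By Carath\'eodory's theorem for cones, they have a nonnegative solution with at most $2|\set Y|+3$ nonzero entries.

For fixed $q_{XYZ}$, the variable $U$ enters $G$ and $A$ only through $I(X;U|Y,Z)\in[0,H(X|Y,Z)]$. Every value in this interval is attained by letting $U$ be the output of an erasure channel with input $X$. Hence $|\set U|\le|\set X|+1$ suffices.
\end{proof}

\end{document}
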